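\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\UU}{\mathbb U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\Lie}{\mathcal L}
\newcommand{\PP}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\RPP}{\left]0,+\infty\right[}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\Id}{Id}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\setlist[enumerate]{label=\normalfont(\roman*)}
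\title{\Large\bf Lower bounds on the nesting of scalar equations\\
in the proximity operator of perspective functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The proximity operator of the perspective of a convex function is obtained
from that of its conjugate by solving one scalar equation. When the latter
operator is itself given by equations, these become nested. We prove that
in general the nesting cannot be reduced. We consider exact formulae built
from algebraic functions, arbitrary $C^\infty$ functions of at most $s\ge1$
variables, and simple roots of scalar equations, at inputs where the output
scales are positive. The perspective of log-sum-exp on $\R^n$ needs exactly
two nested equations if $n\ge s+16$. Taking $m+1$ successive perspectives of
a sum of $n$ exponentials, with explicit translations in between, needs
exactly $m+1$ if $n\ge s+10m+6$. For $s\ge2$, the last statement extends to
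functions with conjugate $\sum_i c_i\phi(p_i)$, on any interval where $\phi$
is analytic and $\phi''>0$, provided that the weights $c_i$ are part of the
input and $\phi'$ is not algebraic. If $\phi'$ is algebraic, one equation
suffices for every $m$.
\end{abstract}

\section{Introduction}

In this paper we study how far the known formula for the proximity operator
of a perspective function can be simplified. Splitting algorithms evaluate
this operator at every iteration. An equation in its formula calls for a
root-finding loop, and an equation whose evaluation requires solving another
one calls for a loop inside a loop.

Combettes and M\"uller computed the proximity operator of the perspective
$\widetilde f$ when the conjugate $f^*$ has open domain \cite{CM18} and when
$f$ is radial \cite{CM20}. Brice\~no-Arias and Vivar-Vargas
\cite[Theorem~3.1]{BV} treated every proper lower semicontinuous convex $f$.
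They showed that, whenever the scale $\mu$ of the output is positive,
\begin{equation}\label{e:BV}
\prox_{\widetilde f}(x,\eta)=\big(x-\prox_{\mu f^*}x,\;\mu\big),
\qquad\text{where}\qquad \mu=\eta+f^*(\prox_{\mu f^*}x).
\end{equation}
See \cite{BCS,FGH} for related formulae. For log-sum-exp, $\prox_{\mu f^*}$
needs an equation of its own, and \cite[Example~4.4]{BV} ends with two
coupled equations involving the Lambert function. The projection onto the
epigraph of $\widetilde f$ in \cite{BV2} also uses two nested equations. Such
nesting sometimes collapses. The perspective of a perspective needs no second
equation \cite[Example~4.1]{BV}, and the projection onto the exponential cone
needs only one equation \cite{Fri}. One may therefore hope that a change of
unknown, or a suitable special function, always removes it.

Our aim is to show that this is not so. We allow, free of charge, all
algebraic functions and all $C^\infty$ functions of at most $s$ variables,
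even ones designed for the problem. A formula may use simple roots of any
number of scalar equations, each with any number of parameters, and we count
only how deeply these are nested. We prove that the two equations of
\cite[Example~4.4]{BV} are necessary in dimension $n\ge s+16$. We also
construct iterated perspectives for which each use of \eqref{e:BV} adds a
level that cannot be removed, up to level $m+1$ when $n\ge s+10m+6$. The
construction starts either from the sum of exponentials of
\cite[Example~4.3]{BV}, or from a separable function with variable weights
and an analytic generator $\phi$ such that $\phi''>0$ and $\phi'$ is not
algebraic. The results concern exact formulae, and not the cost of numerical
approximation.

Classical results on solvability in finite terms fix a list of admissible
functions and operations \cite{Kho}. Results around Hilbert's thirteenth
problem admit arbitrary analytic functions of few variables, but concern
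explicit superpositions \cite{Ost,Ste}. We know of no earlier result that
separates all levels of nesting when arbitrary special functions are allowed.
We use the differential forms of Ax \cite{Ax} and Rosenlicht \cite{Ros}, and
we count unresolved unknowns by a codimension modelled on the predimension of
exponential algebra \cite{Kir}. The Ax--Schanuel theorem says nothing about
arbitrary functions. Its place is taken by Proposition~\ref{p:common}, whose
proof adapts the classical use of chains of subvarieties \cite{Cam}.

Section~\ref{sec:2} defines the model and the functions, and collects the
algebraic tools. Section~\ref{sec:3} proves the lower bound, and
Section~\ref{sec:4} applies it to the examples of \cite{BV}.

\section{Notation and preliminaries}\label{sec:2}

\subsection{Notation}

We write $\Gamma_0(\R^n)$ for the proper lower semicontinuous convex
functions on $\R^n$, $f^*$ for the conjugate of $f$, and $\prox_f x$ for the
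minimizer of $f+\|\cdot-x\|^2/2$. The indicator function of a closed convex
set $\cC$ is $\iota_\cC$ and the projection onto it is $P_\cC$. We set
$\one=(1,\dots,1)^\top$ and $\gamma\cdot\alpha=\sum_i\gamma_i\alpha_i$. The
rows of a matrix $Z$ with indices in $S$ form the matrix $Z_S$.

A \emph{germ} is the germ of a real $C^\infty$ function at a point of some
$\R^r$. It is \emph{algebraic} if it is a component of the implicit function
defined by a polynomial system whose Jacobian in the unknowns is invertible.
By the Artin--Mazur theorem \cite[Section~8.4]{BCR}, these are exactly the
analytic germs that satisfy a nontrivial polynomial equation.

\begin{definition}\label{d:depth}
Fix an integer $s\ge1$. Let $\cS_0\subset\cS_1\subset\cdots$ be the smallest
classes of germs with the following properties.
\begin{enumerate}
\item $\cS_0$ contains the algebraic germs in any number of variables, and
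all germs in at most $s$ variables.
\item Each $\cS_\ell$ is closed under composition.
\item If $\Phi\in\cS_\ell$ is a germ at $(v_0,t_0)\in\R^r\times\R$,
$\Phi(v_0,t_0)=0$, and $\partial_t\Phi(v_0,t_0)\ne0$, then the root $t(v)$ of
$\Phi(v,t)=0$ with $t(v_0)=t_0$ belongs to $\cS_{\ell+1}$.
\end{enumerate}
The \emph{$s$-depth} of a smooth map at a point is the least $\ell$ such that
$\cS_\ell$ contains the germs of all its components.
\end{definition}

Thus equations solved one after another do not add to the depth. Systems are
covered by the next lemma.

\begin{lemma}\label{l:system}
Consider $k$ equations in $k$ unknowns, with left-hand sides in $\cS_\ell$
and invertible Jacobian in the unknowns. Then the solution has components in
$\cS_{\ell+k}$.
\end{lemma}
\begin{proof}
Some equation has a nonzero derivative in the last unknown. Solving it and
substituting leaves $k-1$ equations in $\cS_{\ell+1}$, whose Jacobian is an
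invertible Schur complement. The result follows by induction.
\end{proof}

\subsection{Perspective functions and properties}

The perspective $\widetilde f$ of $f\in\Gamma_0(\R^n)$ is the lower
semicontinuous hull of the function equal to $\eta f(x/\eta)$ for $\eta>0$
and to $+\infty$ otherwise. By \cite[Lemma~2.1]{BV} and Moreau's
decomposition,
\begin{equation}\label{e:conj}
(\widetilde f)^*=\iota_\cC\quad\text{and}\quad
\prox_{\widetilde f}=\Id-P_\cC,\qquad\text{where}\quad
\cC=\{(p,t)\mid t+f^*(p)\le0\}.
\end{equation}
Since $\prox_{\tau\widetilde f}=\tau\prox_{\widetilde f}(\cdot/\tau)$, we use
the step size $1$.

Fix integers $n>m\ge0$. Let $\phi\in\Gamma_0(\R)$ be analytic with $\phi''>0$
on a nonempty open interval $\cI$, and let $c\in\RPP^n$. Set
\begin{equation}\label{e:f}
f(x)=\sum_{i=1}^n c_i\phi^*(x_i/c_i),\qquad\text{so that}\qquad
f^*(p)=\sum_{i=1}^n c_i\phi(p_i).
\end{equation}
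With $a_j=(1^j,2^j,\dots,n^j)$, define the \emph{iterated perspectives}
$g_j\in\Gamma_0(\R^{n+j+1})$ by
\begin{equation}\label{e:tower}
g_0=\widetilde f,\qquad f_j=g_{j-1}\big(\cdot-(a_j,0)\big),\qquad
g_j=\widetilde{f_j}\qquad(1\le j\le m).
\end{equation}
A translation adds a linear term to the conjugate. Hence \eqref{e:conj} gives
$g_m^*=\iota_{\cC_m}$, where
\[
\cC_m=\{(p,t_0,\dots,t_m)\mid t_0+f^*(p)\le0,\ \ t_j+a_j\cdot p\le0
\ \ (1\le j\le m)\}.
\]
We study a map $w\mapsto\PP(w)$ in three settings.
\begin{enumerate}[label=(\alph*)]
\item \emph{Variable weights.} The input is
$w=(x,c,\eta,\zeta)\in\R^n\times\RPP^n\times\R\times\R^m$ and
$\PP(w)=\prox_{g_m}(x,\eta,\zeta)$. We set $\epsilon=1$, and $A$ is the
matrix with rows $a_1,\dots,a_m$.
\item \emph{Sum of exponentials.} This is (a) with $\phi(t)=t\ln t$,
$\cI=\RPP$, and $c=\one$ fixed. Thus $f(x)=\sum_ie^{x_i-1}$ and
$w=(x,\eta,\zeta)$.
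\item \emph{Log-sum-exp.} Here $f(x)=\ln\sum_ie^{x_i}$ replaces \eqref{e:f},
$w=(x,\eta)$, and $\PP=\prox_{\widetilde f}$. The conjugate $f^*$ equals
$\sum_ip_i\ln p_i$ on the probability simplex $\triangle$ and $+\infty$
elsewhere. We take $\phi$, $\cI$, $c$ as in (b), and set $m=1$, $\epsilon=0$,
$A=\one^\top$, $\zeta=-1$.
\end{enumerate}
In each setting, consider the following system in $p\in\cI^n$ and
$\theta=(\mu,\nu)\in\RPP\times\R^m$, where $z_i=\phi'(p_i)$:
\begin{equation}\label{e:sys}
x_i=p_i+\mu c_iz_i+(A^\top\nu)_i\quad(1\le i\le n),\qquad
\mu=\eta+\sum_ic_i\phi(p_i),\qquad \epsilon\nu=\zeta+Ap.
\end{equation}
Let $U$ be the set of inputs for which \eqref{e:sys} has a solution, with
$\nu\in\RPP^m$ in (a) and (b). We write
\[
\kappa_i=\phi''(p_i),\quad q_i=\frac1{1+\mu c_i\kappa_i},\quad Q=\diag(q),
\quad B=\big[\,(c_iz_i)_i\ \ A^\top\big],\quad
\Sigma=\diag(1,\epsilon,\dots,\epsilon).
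\]
The matrices $B$ and $\Sigma$ have $m+1$ columns.

\begin{lemma}\label{l:upper}
In the three settings the following hold.
\begin{enumerate}
\item The set $U$ is open and nonempty, and on it the solution to
\eqref{e:sys} is unique and analytic. Moreover $\PP=(x-p,\mu,\nu)$ in
{\rm(a)} and {\rm(b)}, and $\PP=(x-p,\mu)$ in {\rm(c)}.
\item Local coordinates on $U$ are given by $(p,c,\theta)$ in {\rm(a)}, by
$(p/\mu,\theta)$ in {\rm(b)}, and by $(p/\mu,\nu)$ in {\rm(c)}.
\item The $s$-depth of $\PP$ on $U$ is at most $m+1$, provided that $s\ge2$
in {\rm(a)}.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) and (b), all constraints of $\cC_m$ are active at
$(p,\eta-\mu,\zeta-\nu)$, and $(x-p,\mu,\nu)$ is the combination of their
gradients with the positive coefficients $\theta$. In (c), we have
$(x-p)/\mu\in\partial f^*(p)$, so $(x-p,\mu)$ is normal to $\cC$ at
$(p,\eta-\mu)$. This gives the expression for $\PP$, and hence uniqueness.

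The first equation in \eqref{e:sys} says that $p_i=\prox_{\mu c_i\phi}(y_i)$,
where $y=x-A^\top\nu$. This is an analytic function of the two variables
$y_i$ and $\mu c_i$. In (b) and (c) it equals
$\mu\,\mathrm W_0(e^{y_i/\mu-1}/\mu)$, where $\mathrm W_0$ is the Lambert
function. The derivative of this $p$ in $\theta$ is $-QB$. After
substitution, the remaining $m+1$ equations therefore have the Jacobian
$\Sigma+B^\top QB$ in $\theta$, which is positive definite. The implicit
function theorem gives openness and analyticity, and Lemma~\ref{l:system}
gives (iii). Finally, \eqref{e:sys} expresses $w$ analytically in terms of
the quantities in (ii), which can be chosen freely in a nonempty open set.
\end{proof}

\subsection{Preliminaries on differentials}

Fix a point $w_0$, and let $M$ be the fraction field of $\C[[w-w_0]]$. We
regard a germ at $w_0$ as an element of $M$ through its Taylor series. A
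\emph{vector field} is a derivation $\xi=\sum_i\xi_i\,\partial/\partial w_i$
with $\xi_i\in M$. The \emph{constants} of a set of derivations are the
elements killed by all of them. They form a field which is algebraically
closed in $M$, and which is $\C$ for the set of all vector fields.

Let $d\colon M\to\Omega=\Omega_{M/\C}$ be the K\"ahler differential. Elements
of the $M$-vector space $\Omega$ are called forms. For a subset or tuple $E$
of $M$, let $\Omega(E)$ be the span of $\{dh\mid h\in E\}$. Elements of $M$
are algebraically independent over $\C$ if and only if their differentials
are linearly independent. In particular, $dh\in\Omega(E)$ if and only if $h$
is algebraic over $\C(E)$. A form is \emph{defined over} a subfield
$K\supset\C$ if it equals $\sum_ag_a\,dh_a$ with $g_a,h_a\in K$. Such forms
are independent over $M$ as soon as they are independent over $K$.

The operator $d$ sees only algebraic relations. For instance,
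$d(e^{w_1})-e^{w_1}dw_1$ is not zero. This form lies in the kernel $\Lambda$
of the linear map $dh\mapsto\nabla h$, and $\Omega=\Omega(w)\oplus\Lambda$.
Every $\C$-derivation $\xi$ of $M$ acts additively on $\Omega$ by the Lie
derivative $\Lie_\xi(g\,dh)=(\xi g)\,dh+g\,d(\xi h)$; see \cite{Ax,Ros}.

We also fix an algebraically closed field $\UU\supset M$ of larger
cardinality. When working in $\UU$, we replace subspaces of $\Omega$ by their
spans in $\Omega_{\UU/\C}$. This preserves sums, intersections, and
codimensions. A $\C$-automorphism $\sigma$ of $\UU$ acts by
$\sigma(g\,dh)=\sigma g\,d(\sigma h)$.

The first two lemmas are standard tools from \cite{Ax,Ros}.

\begin{lemma}\label{l:descent}
Let $K$ be the field of constants of a set $\mathcal X$ of $\C$-derivations
of $M$. Suppose that the $\Lie_\xi$, $\xi\in\mathcal X$, preserve a subspace
$N\subset\Omega$ and kill the forms $\alpha_1,\dots,\alpha_r$. Then
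$\{\gamma\in M^r\mid\gamma\cdot\alpha\in N\}$ has a basis in $K^r$. In
particular, $N\cap\Omega(K)$ is spanned by forms defined over $K$.
\end{lemma}
\begin{proof}
This subspace of $M^r$ is stable under each $\xi\in\mathcal X$. If $\gamma$
belongs to its reduced echelon basis, then $\xi\gamma$ vanishes at all pivots
and is therefore zero. For the last claim, take $\alpha_a=dh_a$ with
$h_a\in K$.
\end{proof}

\begin{lemma}\label{l:residue}
Let $E\subset\UU$, $h\in\UU$, $b\in(\UU\setminus\{0\})^n$, and
$\gamma\in\C^n$. If $dh-\sum_i\gamma_i\,db_i/b_i\in\Omega(E)$, then both $dh$
and $\sum_i\gamma_i\,db_i/b_i$ lie in $\Omega(E)$.
\end{lemma}
\begin{proof}
Otherwise, $h$ extends to a transcendence basis $(h,t)$ of $\C(E,h,b)$ over
$\C(E)$. Then $dh=\sum_i\gamma_i\,db_i/b_i$ in a function field of one
variable over $\C(E,t)$. At a pole of $h$, the left side has a pole of order
at least two and the right side has at most a simple pole, a contradiction.
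\end{proof}

For a finite tuple $u$ in $M$, define
\[
F_u=\{g\in M\mid\nabla g\in\spa_M\nabla u\}\qquad\text{and}\qquad
R_u=\Omega(F_u)\cap\Lambda.
\]
Thus $F_u$ is the field of constants of the vector fields that kill $u$. If
$u$ consists of germs, then $F_u$ contains every smooth function of $u$.

\begin{lemma}\label{l:Ru}
Suppose that $\nabla u_1,\dots,\nabla u_\rho$ is a basis of $\spa_M\nabla u$.
\begin{enumerate}
\item If $g\in F_u$ and $\nabla g=\sum_{a\le\rho}g_a\nabla u_a$, then every
$g_a$ lies in $F_u$.
\item $\Omega(F_u)=\Omega(u)+R_u$, and $R_u$ is spanned by forms defined over
$F_u$.
\item $\Lie_\xi R_u\subset R_u$ for every vector field $\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
The symmetry of the second derivatives of $g$ yields, for every vector field
$\xi$,
\begin{equation}\label{e:sym}
\sum_a\big((\xi u_a)\nabla g_a-(\xi g_a)\nabla u_a\big)=0.
\end{equation}
(i): If $\xi u=0$, then \eqref{e:sym} gives $\xi g_a=0$.

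(ii): The forms $\alpha_g=dg-\sum_ag_a\,du_a$ lie in $\Lambda$, and together
with $du_1,\dots,du_\rho$ they span $\Omega(F_u)$. No nonzero combination of
$du_1,\dots,du_\rho$ lies in $\Lambda$. Hence the $\alpha_g$ span $R_u$.

(iii): Since $\xi g=\sum_ag_a\,\xi u_a$, we have
$\Lie_\xi\alpha_g=\sum_a((\xi u_a)\,dg_a-(\xi g_a)\,du_a)$. This form lies in
$\Omega(F_u)$ by (i) and in $\Lambda$ by \eqref{e:sym}.
\end{proof}

The next lemma translates a formula into linear algebra. The tuples $u^j$ are
the arguments of its special functions, and the dimension in (i) accounts for
the unknowns that are still unresolved.

\begin{lemma}\label{l:trace}
Let $\Phi$ be a tuple of germs in $\cS_\ell$, and let $v$ be a tuple of germs
at $w_0$ such that $\Phi(v)$ is defined. There exist tuples $u^1,\dots,u^J$,
each with at most $s$ entries, such that $R^j=R_{u^1}+\dots+R_{u^j}$ and
$V^j=\Omega(v)+R^j$ have the following properties.
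\begin{enumerate}
\item For $0\le j<J$, the space $\Omega(u^1,\dots,u^{j+1})$ has dimension at
most $\ell$ modulo $V^j$.
\item $\Omega(u^1,\dots,u^J)\subset V^J$.
\item The entries of $d(\Phi(v))-\Phi'(v)\,dv$ lie in $R^J$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (ii), lists for several germs can be concatenated. We may thus argue for a
single germ, by induction on its construction.

For an algebraic germ take $J=0$. Applying $d$ to its defining system gives
(iii). For a germ in at most $s$ variables take $J=1$ and $u^1=v$. Then (iii)
follows from the chain rule for $\nabla$.

For $\Phi=\Phi_0\circ\Psi$, take the list for $\Psi$ at $v$, followed by the
list for $\Phi_0$ at $\Psi(v)$. By (ii) and (iii), the last space $V^j$ of
the first list contains the differentials of its tuples and of $\Psi(v)$.
This gives (i) and (ii), and the chain rule gives (iii).

Finally, let $t=\Phi(v)$ be a simple root of $\Psi(v,t)=0$, where
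$\Psi\in\cS_{\ell-1}$. Take the list for $\Psi$ at $(v,t)$. Its spaces are
$V^j+M\,dt$, so (i) holds. Property (iii) for $\Psi$ reads
$\partial_v\Psi(v,t)\,dv+\partial_t\Psi(v,t)\,dt\in R^J$. Dividing by
$\partial_t\Psi(v,t)$ gives (iii) for $\Phi$. In particular $dt\in V^J$, and
(ii) follows.
\end{proof}

We now show that relations shared with a field $F_v$ come from shared
functions.

\begin{proposition}\label{p:common}
Let $u^1,\dots,u^j,v$ be finite tuples in $M$, set
$R=R_{u^1}+\dots+R_{u^j}$, and let $E\subset M$ contain
$F_{u^1},\dots,F_{u^j}$. Then
\[
R\cap\Omega(F_v)\subset\Omega(H),\qquad\text{where}\quad
H=\{h\in F_v\mid dh\in\Omega(E)\}.
\]
\end{proposition}
\begin{proof}
Set $N=R\cap\Omega(F_v)\subset\Omega(E)$. By Lemmas~\ref{l:Ru}(iii) and
\ref{l:descent}, $N$ is spanned by forms $\alpha=\sum_ag_a\,dh_a$ with
$g_a,h_a\in F_v$. Let $D$ be a $\C$-derivation of $M$ that kills $E$. By
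Lemma~\ref{l:Ru}(ii), $\Lie_DR\subset R$. Moreover $\sum_ag_aDh_a=0$, because
$\alpha\in\Omega(E)$. Applying $d$ to this identity gives
\[
\Lie_D\alpha=\sum_a\big((Dg_a)\,dh_a-(Dh_a)\,dg_a\big)\in\Omega(F_v).
\]
Hence $\Lie_DN\subset N$. Let $K_1$, $K_2$, and $\overline M$ be the algebraic
closures in $\UU$ of $\C(E)$, $F_v$, and $M$. By Lemma~\ref{l:descent}, $N$
is also spanned by forms defined over $K_1$. It is therefore invariant under
the group $\mathcal G$ generated by $\operatorname{Aut}(\UU/K_1)$ and
$\operatorname{Aut}(\UU/K_2)$. This group fixes $K=K_1\cap K_2$ pointwise.

Fix $\alpha\in N$ and a finite tuple $t$ in $M$ with $\alpha\in\Omega(t)$.
Let $O_0=\{t\}$, and let $O_{i+1}$ be the smallest Zariski closed set that
contains $O_i$ and is defined over $K_1$ for $i$ even, and over $K_2$ for $i$
odd. We claim that $O_i$ is irreducible and has a generic point over
$\overline M$ in the orbit $\mathcal Gt$. This is clear for $i=0$. If $t'$ is
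such a point for $O_i$, then $O_{i+1}$ is the locus of $t'$ over the
algebraically closed field $K_1$ or $K_2$, so it is irreducible. Any generic
point of $O_{i+1}$ over $\overline M$ is the image of $t'$ under an
automorphism of $\UU$ fixing that field. This proves the claim.

An increasing sequence of irreducible varieties in a fixed affine space is
stationary. Its limit $O$ is defined over both $K_1$ and $K_2$, so its
smallest field of definition lies in $K$. Choose $\sigma\in\mathcal G$ such
that $\sigma t$ is generic in $O$ over $\overline M$. Then $\sigma t$ has the
same transcendence degree over $K$ as over $\overline M$, and hence
\[
\sigma\alpha\in\Omega(\sigma t)\cap N\subset\Omega(\sigma t)\cap\Omega(M)
\subset\Omega(K).
\]
Since $\sigma$ fixes $K$, we obtain $\alpha\in\Omega(K)$. Lastly, the minimal
polynomial over $M$ of an element of $K$ has coefficients that are algebraic
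over both $\C(E)$ and $F_v$, and these belong to $H$. Thus
$\Omega(K)=\Omega(H)$.
\end{proof}

For the last lemma, let $q_1,\dots,q_n$ be algebraically independent over a
field $K$. An element of $K(q)$ is \emph{bounded} if, as a rational function
of $1/q_1,\dots,1/q_n$, it is regular at the origin. Its value there is its
\emph{limit}, which we indicate by the superscript $\infty$.

\begin{lemma}\label{l:rank}
Let $Z$, $Z'$, and $Y$ be matrices with bounded entries such that
$\rank(Z^\top\diag(q)Z'+Y)\le\rho$. Then there is $S\subset\{1,\dots,n\}$
with $\rank Z^\infty_S+\rank (Z')^\infty_{S^c}\le\rho$.
\end{lemma}
\begin{proof}
Replace $q$ by $q/t$, multiply the matrix by $t$, and set $t=0$. This shows
that $(Z^\infty)^\top\diag(q)(Z')^\infty$ has rank at most $\rho$. In the
Cauchy--Binet expansion of its minors, distinct sets of rows contribute
distinct monomials in $q$. Hence no set of $\rho+1$ rows is independent in
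both $Z^\infty$ and $(Z')^\infty$. By the matroid intersection theorem
\cite{Edm}, the largest size of a set of rows independent in both is
$\min_S(\rank Z^\infty_S+\rank(Z')^\infty_{S^c})$.
\end{proof}

\section{Main results}\label{sec:3}

We now prove that the upper bound in Lemma~\ref{l:upper} is attained.

\begin{theorem}\label{t:main}
Let $s\ge1$ and $n\ge s+10m+6$. Consider setting {\rm(b)}, setting {\rm(c)},
or setting {\rm(a)} with $\phi'$ not algebraic on $\cI$. Then the $s$-depth
of $\PP$ is at least $m+1$ at every point of $U$. It equals $m+1$ in {\rm(b)}
and {\rm(c)}, and also in {\rm(a)} if $s\ge2$.
\end{theorem}

The proof counts how many of the $n$ relations $z_i=\phi'(p_i)$ a formula has
acquired at each stage. With only $m$ unresolved unknowns, this number must
stay close to $0$ or to $n$. On the other hand, a function of $s$ variables
cannot carry it across the gap.

\begin{proof}
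By Lemma~\ref{l:upper}, only the lower bound is needed. Suppose that the
depth is at most $m$ at $w_0\in U$. Then the germs $p_i$ and $z_i$ belong to
$\cS_m$. Apply Lemma~\ref{l:trace} to $\Phi=(p,z)$ and $v=w$, and let
$u^{J+1}$ be the empty tuple. For $0\le j\le J$, let $E^j$ consist of the
entries of $w$ and $u^{j+1}$ and the elements of $F_{u^1},\dots,F_{u^j}$. Set
$W^j=\Omega(E^j)$. By Lemma~\ref{l:Ru}(ii),
$W^j=V^j+\Omega(u^1,\dots,u^{j+1})$. Therefore
\begin{equation}\label{e:codim}
\dim W^j/V^j\le m\qquad\text{and}\qquad V^j\cap\Lambda=R^j.
\end{equation}
Define forms in $\Lambda$ and integers by
\[
\omega_i=\frac{dz_i}{\kappa_i}-dp_i,\qquad
\varpi_i=d(\phi(p_i))-z_i\,dp_i,\qquad
r_j=\dim\{\gamma\in M^n\mid\gamma\cdot\omega\in R^j\}.
\]
The sequence $(r_j)$ is nondecreasing. Since $dp_i,dz_i\in V^J$, we have
$r_J=n$.

\medskip\noindent\emph{Step 1: a matrix of small rank.}
A \emph{test of size $r$ at stage $j$} consists of
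\begin{itemize}
\item a matrix $X\in M^{n\times r}$ of rank $r$ and a column $\beta$ of $r$
forms, such that the entries of $X^\top dp+\beta$ lie in $W^j$;
\item a linear map $\lambda\colon\Omega\to M^{1\times(n-r_j)}$ that vanishes
on $V^j$, such that the matrix $X'=\lambda(\omega)$ has rank $n-r_j$.
\end{itemize}
Here $\lambda$ is applied to columns of forms entry by entry. Put
$\dot p=\lambda(dp)$ and $\dot\theta=\lambda(d\theta)$. Since
$\lambda(dw)=0$, applying $\lambda\circ d$ to \eqref{e:sys} yields
\[
\dot p=(Q-\Id)X'-QB\dot\theta\qquad\text{and}\qquad
\Sigma\dot\theta=B^\top\dot p+e_1c^\top\lambda(\varpi),
\]
where $e_1$ is the first unit vector. Consider
\begin{equation}\label{e:matrix}
\Gamma=\begin{pmatrix}
X^\top(Q-\Id)X'+\lambda(\beta)&X^\top QB\\
B^\top(Q-\Id)X'+e_1c^\top\lambda(\varpi)&\Sigma+B^\top QB
\end{pmatrix}.
\end{equation}
Subtract from the first block column the second one multiplied by
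$\dot\theta$. The lower left block becomes zero. The upper left block becomes
$\lambda(X^\top dp+\beta)$, which has rank at most $m$ by \eqref{e:codim}.
Hence
\begin{equation}\label{e:rank}
\rank\Gamma\le2m+1.
\end{equation}

\medskip\noindent\emph{Step 2: tests in setting {\rm(a)}.}
Let $\xi$ be a vector field, with field of constants $K$. Then
\begin{equation}\label{e:wronski}
\xi p_i=1\quad\Rightarrow\quad\omega_i\notin\Omega(K).
\end{equation}
Indeed, $\phi'$ is not algebraic, so any finitely many of the analytic
functions $t^a\phi'(t)^b$ have a Wronskian that is not identically zero.
Applying $\xi$ repeatedly to a $K$-linear relation among the $p_i^az_i^b$
shows that it is trivial. Thus $p_i$ and $z_i$ are algebraically independent
over $K$, which proves \eqref{e:wronski}. Taking $\xi=\partial/\partial p_i$
in the coordinates $(p,c,\theta)$ gives $r_0=0$.

Now let $(u,r)$ be either $(\varnothing,r_j)$ or $(u^{j+1},r_{j+1})$, and set
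$F=F_{(u,p)}$. We construct a test of size $r$ at stage $j$ such that
\begin{equation}\label{e:overF}
X,\ X',\ \lambda(\beta),\ \text{and}\ \lambda(\varpi)
\ \text{have entries in}\ F.
\end{equation}
The set $H=\{h\in F\mid dh\in W^j\}$ contains the entries of $u$. Let
\[
L=\{\gamma\in M^n\mid\gamma\cdot\nabla p\in\spa_M\nabla H\},
\]
and choose a set $I$ of $n-\dim L$ indices that supports no nonzero vector of
$L$. Suppose that $\gamma$ is supported in $I$ and that
$\gamma\cdot\omega\in R^j+R_u$. Both $\gamma\cdot\omega$ and $R_u$ lie in
$\Omega(F)$, so Proposition~\ref{p:common} gives
$\gamma\cdot\omega\in\Omega(H\cup F_u)$. For $i\in I$, the choice of $I$
provides a vector field $\xi$ with $\xi p_i=1$ that kills $H$ and every $p_l$
with $l\in I\setminus\{i\}$. It also kills $F_u$ and these $z_l$. Then
\eqref{e:wronski} forces $\gamma_i=0$. We conclude that $r\le n-|I|=\dim L$.

By Lemma~\ref{l:Ru}(i), the gradients of elements of $F$ have coordinates in
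$F$ in a basis extracted from $\nabla(u,p)$. Hence $L$ has a basis of vectors
$\gamma\in F^n$ such that $\gamma\cdot\nabla p=\sum_ag_a\nabla h_a$, with
$g_a\in F$ and $h_a\in H$. Take $r$ of them as the columns of $X$, and the
corresponding forms $\sum_ag_a\,dh_a-\gamma\cdot dp$ as the entries of
$\beta$.

Let $T$ be the $F$-space of forms in $\Lambda$ that are defined over $F$. It
contains the entries of $\omega$, $\varpi$, and $\beta$. By \eqref{e:codim}
and Lemma~\ref{l:descent}, $(\spa_MT)\cap V^j$ is spanned by $T\cap R^j$.
Thus $M\otimes_F\big(T/(T\cap R^j)\big)$ embeds in $\Omega/V^j$, and the
$\omega_i$ span a space of dimension $n-r_j$ in $T/(T\cap R^j)$. Choose
$n-r_j$ linear functionals $T/(T\cap R^j)\to F$ that are independent on this
space, and extend them $M$-linearly to $\Omega/V^j$. This defines $\lambda$,
and \eqref{e:overF} holds.

\medskip\noindent\emph{Step 3: tests in settings {\rm(b)} and {\rm(c)}.}
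Put $y=p/\mu$. Then $y_i=1/(q_i^{-1}-1)$ and $z_i=1+\ln y_i+\ln\mu$. Here
$\mu$ is an independent coordinate in (b), and $\mu=1/\sum_iy_i$ in (c).
Analytic continuation around a general point of the hyperplane $y_i=0$ adds
$2\pi\sqrt{-1}$ to $z_i$ and fixes the other quantities. Repeating such
continuations in a polynomial relation shows that $(y,z,\mu)$ in (b), and
$(y,z)$ in (c), are algebraically independent over $\C$.

In these settings $\varpi_i=\omega_i=p_i\widehat\omega_i$, where
$\widehat\omega_i=dz_i-dp_i/p_i$. Every vector field $\xi$ satisfies
$\Lie_\xi\widehat\omega_i=d(\xi z_i-\xi p_i/p_i)=0$. By
Lemma~\ref{l:descent}, the space
\[
L_j=\{\gamma\in\C^n\mid\gamma\cdot\widehat\omega\in R^j\}
\]
has dimension $r_j$ and spans all $M$-linear relations among the
$\widehat\omega_i$ modulo $V^j$. If $\gamma\in L_0$, then
Lemma~\ref{l:residue} gives $d(\gamma\cdot z)=0$, and so $\gamma=0$. Thus
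$r_0=0$.

Let the columns of $X_0$ and $X_0'$ be bases of $L_j$ and of its annihilator
in $\C^n$. By Lemma~\ref{l:residue}, $\sum_i\gamma_i\,dp_i/p_i\in W^j$ for
every $\gamma\in L_j$. There is also a linear map $\lambda$ that vanishes on
$V^j$ and satisfies $\lambda(\widehat\omega)=X_0'$. We obtain a test of size
$r_j$ at stage $j$ with
\begin{equation}\label{e:testexp}
X=\diag(p)^{-1}X_0,\qquad\beta=0,\qquad X'=\lambda(\varpi)=\diag(p)X_0'.
\end{equation}

\medskip\noindent\emph{Step 4: the gap.}
We prove that, for every $j$,
\begin{equation}\label{e:gap}
r_j\le2m+1\qquad\text{or}\qquad r_j\ge n-2m-1.
\end{equation}
Take the test of size $r_j$ from Step~2 (with $u=\varnothing$) or from
Step~3. Let $K$ be $F_p(\mu)$ in (a), $\C(z,\mu)$ in (b), and $\C(z)$ in (c).
Then $q_1,\dots,q_n$ are algebraically independent over $K$. In (a) this
holds because the coordinate fields $\partial/\partial c_i$ kill $K$, and in
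the other settings it follows from Step~3.

In (a), $c_i=(q_i^{-1}-1)/(\mu\kappa_i)$ is bounded, with limit
$-1/(\mu\kappa_i)$. In (b) and (c), $p_i$ is bounded, with the nonzero limits
$-\mu$ and $1/n$ respectively. By \eqref{e:overF} and \eqref{e:testexp}, in
all settings
\[
\Gamma=[X\ \ B]^\top Q\,[X'\ \ B]+Y,
\]
where $X$, $X'$, $B$, and $Y$ are bounded, $\rank X^\infty=r_j$, and
$\rank(X')^\infty=n-r_j$.

Any $m+1$ rows of $B^\infty$ are independent. To see this, expand their
determinant along the first column, noting that all $m\times m$ minors of $A$
are nonzero. In (b) and (c), we get a nonzero linear form in $z$. In (a), the
first column is $(-\chi(p_i)/\mu)_i$, where $\chi=\phi'/\phi''$. If $\chi$ is
not constant, the determinant is nonzero because the $p_i$ are independent
variables. If $\chi$ is constant, it is a nonzero multiple of a Vandermonde
determinant.

Now \eqref{e:rank} and Lemma~\ref{l:rank} give a set $S$ with
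\[
\rank[X\ \ B]^\infty_S+\rank[X'\ \ B]^\infty_{S^c}\le2m+1.
\]
Hence $S$ or $S^c$ has at most $m$ elements. If $|S|\le m$, the first rank
equals $|S|$, and so
$n-r_j\le|S|+\rank(X')^\infty_{S^c}\le2m+1$. If $|S^c|\le m$, the same
argument gives $r_j\le2m+1$. This proves \eqref{e:gap}.

Since $r_0=0$ and $r_J=n$, we can now fix $j<J$ such that
\begin{equation}\label{e:jump}
r_j\le2m+1\qquad\text{and}\qquad r_{j+1}\ge n-2m-1.
\end{equation}
Put $u=u^{j+1}$. It remains to show that $u$ has too few entries for this.

\medskip\noindent\emph{Step 5: contradiction in setting {\rm(a)}.}
Take the test of size $r_{j+1}$ at stage $j$ from Step~2. The gradients of
$(p,\mu,c)$ are independent, so at most $s$ of the $c_i$ lie in
$F_{(u,p,\mu)}$. A general vector field $\xi$ that kills $(u,p,\mu)$
therefore satisfies $\xi c_i\ne0$, and thus $\xi q_i\ne0$, for at least $n-s$
indices. Apply $\xi$ to the upper left block of $\Gamma$. By
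\eqref{e:overF}, the result is $X^\top(\xi Q)X'$. A derivation at most
doubles the rank of a matrix, as one sees from a rank factorization. Hence
\eqref{e:rank}, Sylvester's inequality, and \eqref{e:jump} give
\[
4m+2\ge\rank\big(X^\top(\xi Q)X'\big)\ge r_{j+1}+(n-s)+(n-r_j)-2n
\ge n-s-4m-2.
\]
Thus $n\le s+8m+4$, contrary to the hypothesis.

\medskip\noindent\emph{Step 6: contradiction in settings {\rm(b)} and
{\rm(c)}.}
There are no weights to vary, so we compare two independent copies of $M$.
Write $F=F_u$, and drop the superscript $j$ from $R^j$, $V^j$, $E^j$, $W^j$.
Choose $\sigma\in\operatorname{Aut}(\UU/F)$ that sends a transcendence basis
of $M$ over $F$ to elements algebraically independent over $M$. Then
\begin{equation}\label{e:indep}
\Omega(M)\cap\Omega(\sigma M)=\Omega(F).
\end{equation}
Set $\widehat W=W+\sigma W=\Omega(E\cup\sigma E)$. We estimate in two ways the
dimension $\rho$ of the span of $\widehat\omega_1,\dots,\widehat\omega_n$
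modulo $\widehat W$.

First, \eqref{e:indep}, Lemma~\ref{l:Ru}(ii), and $\Omega(u)\subset W$ yield
\[
\Omega(M)\cap\widehat W=W+\sigma\big(\Omega(F)\cap W\big)
=W+\sigma\big(\Omega(u)+(R_u\cap W)\big).
\]
By \eqref{e:codim}, $R_u\cap R=R_u\cap V$ has codimension at most $m$ in
$R_u\cap W$. By Lemma~\ref{l:descent}, the subspace $\Omega(u)+(R_u\cap R)$
of $W$ is spanned by forms defined over $F$, so it is invariant under
$\sigma$. Therefore $W$ has codimension at most $m$ in
$\Omega(M)\cap\widehat W$, and $V$ has codimension at most $2m$ in it. It
follows that
\begin{equation}\label{e:lower}
\rho\ge n-r_j-2m\ge n-4m-1.
\end{equation}

Second, put $\delta_i=\sigma z_i-z_i$ and $b_i=\sigma p_i/p_i$, and let
$\gamma\in L_{j+1}$. Then $\gamma\cdot\widehat\omega-\sum_ag_a\,dh_a\in R$
for some $h_a\in F$ and $g_a\in M$. Lemma~\ref{l:descent}, applied to the
vector fields that kill $u$, allows us to take $g_a\in F$. The sum is then
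fixed by $\sigma$, and so
\[
d(\gamma\cdot\delta)-\sum_i\gamma_i\frac{db_i}{b_i}
=\sigma(\gamma\cdot\widehat\omega)-\gamma\cdot\widehat\omega
\in R+\sigma R\subset\widehat W.
\]
By Lemma~\ref{l:residue}, both terms on the left lie in $\widehat W$. Hence
each of $\Omega(\delta)$ and $\Omega(b)$ has dimension at most
$n-r_{j+1}\le2m+1$ modulo $\widehat W$. The field
$G=\C(E,\sigma E,\delta,b,\theta,\sigma\theta)$ thus satisfies
\[
\dim\Omega(G)/\widehat W\le2(2m+1)+2(m+1)=6m+4.
\]
The first equation in \eqref{e:sys} and its image under $\sigma$ read
\[
x_i=p_i+\mu z_i+(A^\top\nu)_i,\qquad
\sigma x_i=b_ip_i+(\sigma\mu)(z_i+\delta_i)+(A^\top\sigma\nu)_i.
\]
Eliminating $z_i$ gives $(b_i-\sigma\mu/\mu)\,p_i\in G$. If
$b_i\ne\sigma\mu/\mu$, then $p_i,z_i\in G$ and
$\widehat\omega_i\in\Omega(G)$. Otherwise $\sigma$ fixes $p_i/\mu$, which
then belongs to $F$ by \eqref{e:indep}. The gradients of the $p_i/\mu$ are
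independent by Lemma~\ref{l:upper}(ii), so the second case occurs for at most
$s$ indices. Therefore $\rho\le s+6m+4$. Together with \eqref{e:lower}, this
gives $n\le s+10m+5$, contrary to the hypothesis.
\end{proof}

The assumption on $\phi'$ is also necessary when $m\ge1$.

\begin{proposition}\label{p:alg}
In setting {\rm(a)}, suppose that $\phi'$ is algebraic on $\cI$. Then, for
all $n>m\ge0$ and $s\ge1$, the $s$-depth of $\PP$ on $U$ is at most $1$.
\end{proposition}
\begin{proof}
The matrix $\Id+AQA^\top$ is invertible. Hence the first and last equations
in \eqref{e:sys} define $p$ and $\nu$ as algebraic germs in
$(x,c,\zeta,\mu)$. What remains is one equation in $\mu$, with left-hand side
in $\cS_0$. Its derivative in $\mu$ is a Schur complement in the positive
definite matrix $\Sigma+B^\top QB$, so the root is simple.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item By Lemma~\ref{l:system}, Theorem~\ref{t:main} also excludes any finite
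succession of nonsingular systems that have at most $m$ unknowns each and
left-hand sides in $\cS_0$.
\item The bound holds at every point of $U$. It therefore applies to formulae
with case distinctions, as soon as one branch is valid on a nonempty open
subset of $U$. The proof uses only Taylor series over $\C$, so it applies
equally to formulae made of holomorphic germs.
\item Some restriction on $s$ is necessary, since the depth is $0$ when $s$
is the number of inputs. In (b) and (c) that number is at most $n+m+1$, so
the range $s\le n-10m-6$ is optimal up to an additive term $11m+7$.
\item Some smoothness is also necessary. By Kolmogorov's theorem \cite{Kol},
every continuous function on a cube is a superposition of addition and
continuous functions of one variable.
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:4}

We return to the examples of \cite{BV}, beginning with the one that ends in a
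system of equations.

\begin{example}
Let $f(x)=\ln\sum_{i=1}^ne^{x_i}$. By \cite[Example~4.4]{BV}, the set $U$ in
setting (c) is
\[
U=\{(x,\eta)\mid\eta+f^*(P_\triangle x)>0\},
\]
which is where the output scale is positive. On $U$ we have
$\prox_{\widetilde f}(x,\eta)=(x-p,\mu)$, where
\[
p_i=\mu\,\mathrm W_0\Big(\frac1\mu e^{(x_i-\nu)/\mu-1}\Big),\qquad
\sum_ip_i=1,\qquad\mu=\eta+\sum_ip_i\ln p_i.
\]
Theorem~\ref{t:main} with $m=1$ shows that the $s$-depth is exactly $2$ for
$1\le s\le n-16$. Thus, for $n\ge17$, this system in $(\mu,\nu)$ cannot be
replaced by finitely many scalar equations with simple roots solved one after
another. This remains true if $\mathrm W_0$ is supplemented by all smooth
functions of $n-16$ variables.
\end{example}

\begin{example}
Let $f(x)=\sum_{i=1}^ne^{x_i-1}$, as in \cite[Example~4.3]{BV}, and let
$m\ge1$. If the translations in \eqref{e:tower} are omitted, then
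\cite[Example~4.1]{BV} shows that one scalar equation gives the proximity
operator of every iterated perspective.

With the translations, and for $n\ge s+10m+6$, the situation is the opposite.
The formula \eqref{e:BV} for $g_m=\widetilde{f_m}$ uses the map
\[
(y,\tau)\mapsto\prox_{\tau f_m^*}y=P_{\cC_{m-1}}\big(y-\tau(a_m,0)\big).
\]
For an input in $U$ and $\tau=\nu_m$, the argument of this projection lies in
the set $U$ associated with $g_{m-1}$. By Theorem~\ref{t:main}, the map has
depth $m$ there, whereas $\prox_{g_m}$ has depth $m+1$. Hence, at every level
of nesting, there is a convex function for which the additional equation in
\eqref{e:BV} cannot be absorbed into the previous ones.
\end{example}

\begin{example}
Consider setting (a) with $\cI=\RPP$, $s\ge2$, and $n\ge s+10m+6$. Let
$\phi(t)=|t|^\alpha/\alpha$, where $\alpha>1$. If $\alpha$ is irrational, the
depth is $m+1$. If $\alpha$ is rational, then \eqref{e:sys} is algebraic and
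the depth is $0$. The depth is also $m+1$ when $\phi$ is the logarithm of
Euler's Gamma function, which is not elementary. For $\phi=-\ln$, which
underlies \cite[Example~4.2]{BV}, Proposition~\ref{p:alg} gives depth at most
$1$.
\end{example}

The last example shows that the translations cannot be arbitrary nonzero
vectors.

\begin{example}
In setting (a), take $\phi=\exp$, $m=1$, and $s\ge2$, but replace $a_1$ by
$\one$. Put $y_i=p_i+\ln\mu$ and $t=\nu-\ln\mu$. Then \eqref{e:sys} becomes
\[
y_i+c_ie^{y_i}=x_i-t,\qquad\mu^2-\eta\mu=\sum_ic_ie^{y_i},\qquad
t+(n+1)\ln\mu=\zeta+\sum_iy_i.
\]
The first two equations give $y$ and $\mu$ as germs of $(w,t)$ in $\cS_0$.
One equation in $t$ remains, and its root is simple because \eqref{e:sys} is
nonsingular. The depth is therefore at most $1$. Step~4 of the proof fails
here because the two columns of $B^\infty$ are proportional.
\end{example}

\section{Conclusions}

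Measured by the nesting of scalar equations, the formula of \cite{BV} cannot
be improved in general. We have determined the exact depth for the
perspective of log-sum-exp and for a family of iterated perspectives. The
model allows algebraic functions, simple roots, and arbitrary smooth
functions of $s$ variables, and the dimension must satisfy $n\ge s+10m+6$.
For analytic separable functions with variable weights and $m\ge1$, the
nesting in \eqref{e:tower} collapses exactly when $\phi'$ is algebraic. We
have not determined the smallest admissible dimension, nor the depth for a
general $\phi$ when the weights are fixed.

\end{document}
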